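# Budget Set Regression with Finitely Many Tax Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression on budget sets is used to predict the effects of tax reform. The usual support condition lets all segments vary freely, but data come from finitely many tax schedules. We ask how far that condition can be weakened, for convex piecewise linear budget sets, general preference heterogeneity with a smooth mean, and mean zero errors in hours. Suppose that the wage, untaxed income and taxable nonlabor income vary over a large enough box that includes low wages. Then one schedule can identify mean hours on budget sets that nobody faces, and we find the minimax convergence rate for every set of tax rates. Let $r$ be the rank of the multiplicative group generated by the ratios of adjacent net-of-tax rates. Identification fails if $r=1$. Relative to the three-dimensional rate, at least a power of $n$ is lost if $r=2$, and at least a logarithmic factor if $r=3$. For almost all tax rates nothing is lost if $r\ge4$. We also characterize when average hours after a reform can be estimated at the root-$n$ rate. Identification fails with only two sources of variation, and with a single schedule when all wages are high.

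JEL Classification: C14, H24, J22

Keywords: Nonlinear budget sets, tax reform, identification, minimax rates.

## 1. Introduction

Tax reforms create budget sets that are absent from the data. Blomquist and Newey (1999) predict their effects by regressing hours on the whole budget set, using utility maximization to keep the dimension low. Their population convergence rates and normality results rest on their Assumption 4, under which the $2J$ wages and virtual incomes of a $J$ segment budget set have a joint density. They regard this condition as restrictive but hard to weaken. It fails when finitely many tax schedules are observed and the people under each one differ only in their wages and nonlabor incomes.

In this paper we determine what such data reveal. The starting point is that the wage and two kinds of nonlabor income can move a kink anywhere, but cannot change its *size*, the log ratio of the two slopes that meet there. The data therefore carry information about differences of an unknown function over finitely many step sizes in the log net wage. A reform calls for a new step size. How well it can be predicted depends on how well it can be assembled from the old ones.

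Our main result gives matching upper and lower bounds on mean square error, for any finite collection of progressive piecewise linear schedules. It assumes smoothness and wide variation in the three variables, including wages below an explicit threshold. Under these conditions almost every single schedule with five or more brackets gives a rate that could not be improved by freely varying budget sets. No single schedule with four or fewer brackets attains that rate. We then show that two variables do not suffice, and that with one schedule low wages are needed. Finally, we give a necessary and sufficient condition for root-$n$ estimation of a reform effect.

The lower bounds apply to all estimators and are built from populations of utility maximizers. They use general heterogeneity and errors restricted only in their conditional mean and variance. We do not claim them for the narrower model with a single additive taste variable.

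The closest work is Blomquist and Newey (2002), where the number of segments no longer affects accuracy, and Blomquist, Kumar, Liang and Newey (2023), who show that the regression is three dimensional under general heterogeneity and give debiased estimators of identified effects. We start from their representation. To our knowledge, neither paper determines what can be learned from a fixed finite collection of schedules, or how precisely. Manski (2014) gives revealed preference bounds for new schedules, and Blomquist, Newey, Kumar and Liang (2021) show that a single budget set does not identify the taxable income elasticity.

Recovering a function from several incommensurable widths is an idea from deconvolution; see Casey and Walnut (1994). Johnstone and Raimondo (2004) and De Canditiis and Pensky (2006) relate the accuracy of that recovery to Diophantine approximation. We borrow this point of view and claim no novelty for the number theory. A difficulty specific to budget sets is that kinks are not observed separately. Their effects are added together, at locations whose spacing depends on the wage.

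Section 2 describes the model and Section 3 the estimator. Section 4 gives the convergence rates and the limits on the support condition. Section 5 treats average effects of tax reform, and Section 6 concludes. Proofs are in the appendices.

## 2. The model and expected hours of work

Hours $\ell$ lie in $[0,1]$ and consumption $c$ in $\mathbb R$. Each person has a utility function $U(\ell,c)$ that is continuous, strictly increasing in $c$, and strictly quasi-concave. A *frontier* is a concave piecewise linear function $B$ on $[0,1]$ with positive slopes. Desired hours maximize $U(\ell,B(\ell))$.

Let $h^*(\ell,c,x)$ be desired hours on the line through $(\ell,c)$ with slope $e^x$, and define

$$S(\ell,c,x)=\Pr\{h^*(\ell,c,x)>\ell\},\qquad \mu(\ell,c,x)=E\min\{h^*(\ell,c,x),\ell\}.$$

Then

$$\mu(\ell,c,x)=\int_0^\ell S(u,c+e^x(u-\ell),x)\,du. \tag{2.1}$$

Utility along a frontier rises strictly to its maximum and then falls strictly. So desired hours exceed $\ell$ exactly when utility rises just to the right of $\ell$, which depends only on the segment there. Mean hours are therefore $\int_0^1S(\ell,B(\ell),\log B'(\ell))\,d\ell$. If $B$ has log slopes $x_1>\dots>x_J$ and kinks $(\ell_j,c_j)$, this integral equals

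$$\bar h_\mu(B)=\mu(1,B(1),x_J)+\sum_{j=1}^{J-1}\big[\mu(\ell_j,c_j,x_j)-\mu(\ell_j,c_j,x_{j+1})\big]. \tag{2.2}$$

This is the representation of Blomquist and Newey (2002) and Blomquist et al. (2023), in different coordinates. We use (2.2) to define $\bar h_\mu$ for any function $\mu$.

A *schedule* is a concave piecewise linear function $N$ on $\mathbb R$ that maps taxable income to net income. It has thresholds $z_1<\dots<z_{J-1}$ and net-of-tax rates $\rho_1>\dots>\rho_J>0$, where $J\ge2$ may differ across schedules. Let $W$ be the gross wage, $Y$ untaxed income, and $Z$ taxable nonlabor income net of deductions. A person with $X=(\log W,Y,Z)$ faces

$$B(\ell)=Y+N(Z+W\ell).$$

The $j$th kink has size $a_j=\log(\rho_j/\rho_{j+1})$, whatever the value of $X$.

Finitely many schedules are observed. Let $\bar\rho$ and $\underline\rho$ be their largest and smallest net-of-tax rates. Let $g$ be the smallest gap between adjacent thresholds of a schedule, with $g=\infty$ if each schedule has one threshold.

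Let $\Lambda$ be the set of integer combinations of all the observed kink sizes. It has a basis $\lambda_1,\dots,\lambda_r>0$ over the integers, and we call $r$ the *rank*. For example, tax rates of 0, 20 and 36 percent give two kinks of size $\log(5/4)$, so $r=1$. Rates of 0, 25 and 50 percent give $\Lambda=\{\log(2^i3^j):i,j\in\mathbb Z\}$, so $r=2$. Put

$$\alpha=(\lambda_2/\lambda_1,\dots,\lambda_r/\lambda_1),\qquad \delta_k=\max_{i\le r}\operatorname{dist}(k\lambda_i/\lambda_1,\mathbb Z),\qquad D(K)=\sum_{k=1}^K\delta_k^{-2}.$$

When $r=1$ we have $\delta_k=0$ and $D(K)=\infty$. Otherwise $\delta_k>0$ for all $k\neq0$.

## 3. Estimation method

Let $\underline W>0$ be the lower limit of the gross wage and $x_-=\log(\bar\rho\,\underline W)$. Fix any box

$$\Omega_0=[0,1]\times[-L_0,L_0]\times[x_-,L_0],\qquad L_0>\max\{0,x_-+2\lambda_1\}.$$

A frontier is a *target* if $(\ell,B(\ell),x_j)\in\Omega_0$ for all $\ell$ and $j$. Its kinks may have any sizes. Let $\Omega=[0,1]\times[-L',L']^2$ contain $\Omega_0$ and all points $(\ell,B(\ell),\log(\rho_jW))$ that arise from observable frontiers. For an integer $s\ge4$ let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s(\Omega)$, and let $\mathcal H$ be the subspace of functions that vanish at $\ell=0$.

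The estimator has two steps. The first is a ridge regression of observed hours $h_i$ on the frontiers $B_i$:

$$\hat\mu=\arg\min_{\mu\in\mathcal H}\ \sum_{i=1}^n[h_i-\bar h_\mu(B_i)]^2+\|\mu\|_s^2. \tag{3.1}$$

The second step discards the poorly estimated components of $\hat\mu$. Choose a smooth function $\chi$, supported in $[x_-,x_-+2\lambda_1]$, with $\sum_{j\in\mathbb Z}\chi(x+j\lambda_1)=1$. Split $\mu=p+q$, where

$$p(\ell,c,x)=\sum_{j\in\mathbb Z}\chi(x+j\lambda_1)\mu(\ell,c,x+j\lambda_1)=\sum_{k\in\mathbb Z}p_k(\ell,c)e_k(x),\qquad e_k(x)=e^{2\pi \mathrm i kx/\lambda_1}.$$

Thus $p$ is periodic in the log net wage. Split $\hat\mu$ in the same way.

Let $\Pi_K$ be least squares projection, over $\Omega_0$ or the relevant face of it, on piecewise polynomials of degree less than $s$ with $K$ equal cells along each axis. To predict hours, replace the first term of (2.2) by $\Pi_{\lceil K^{3/2}\rceil}\hat\mu(1,\cdot,\cdot)$, replace $\mu$ in the kink terms by

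$$\Pi_K\hat q+\sum_{0<|k|\le K}(\Pi_K\hat p_k)e_k, \tag{3.2}$$

and truncate the result to $[0,1]$. The component $p_0$ is omitted because it cancels from each kink term.

## 4. Econometric theory

Let $t_i$ index the schedule that person $i$ faces. Throughout, $C$ is a positive constant that may change from line to line. It may depend on the schedules and other fixed objects, but not on $n$, $K$ or $\mu$.

### 4.1. Identification and mean square convergence

**Assumption 1:** $(t_i,X_i,h_i)$ are i.i.d., and each schedule has positive probability. Preferences $U_i$ are independent of $(t_i,X_i)$. Observed hours are desired hours plus $\varepsilon_i$, with $E[\varepsilon_i\mid t_i,X_i,U_i]=0$ and $\operatorname{Var}(h_i\mid t_i,X_i)\le1$.

**Assumption 2:** Given each schedule, $X$ has support $[\log\underline W,L]\times[-L,L]^2$, with a density that is bounded and bounded away from zero there. Also

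$$\underline W\le g\,(\underline\rho/\bar\rho)^3,$$

and $L$ exceeds a constant, constructed in the proof of Lemma 4.1, that depends only on the schedules, $\underline W$ and $\Omega_0$.

This replaces variation in $2J$ dimensions by variation in three. The price is that the variation must be wide. Some people must have wages so low that only one kink is within reach, and some must have linear frontiers.

**Assumption 3:** $\|\mu\|_s\le M$, for a fixed and sufficiently large $M$.

The following result describes the information in the regression. Unsubscripted norms are $L^2$ norms over $\Omega_0$ or its faces.

**Lemma 4.1.** *If Assumption 2 is satisfied, then for every continuous $\mu$,*

$$\|\mu(1,\cdot,\cdot)\|^2+\|q\|^2+\sum_{k}\delta_k^2\|p_k\|^2\le C\,E[\bar h_\mu(B_i)^2]. \tag{4.1}$$

*Conversely, if $\psi=\operatorname{Re}\sum_{k=1}^K\phi_k(\ell,c)e_k(x)$, with $\phi_k$ smooth and compactly supported in $(0,1)\times(-L_0,L_0)$, then*

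$$E[\bar h_\psi(B_i)^2]\le C\sum_{k=1}^K\delta_k^2\|\phi_k\|^2. \tag{4.2}$$

*For (4.2) it is enough that $X$ has a bounded density with bounded support.*

Apply (4.1) to the difference of two candidates for $\mu$. If $r\ge2$, it shows that mean hours are identified on every target frontier. The second inequality shows that the weights $\delta_k^2$ cannot be improved.

To measure accuracy, let $Q$ be a distribution on target frontiers with a fixed number $J\ge2$ of segments. We suppose that under $Q$ the vector $(c_1,\ell_1,\dots,\ell_{J-1},x_1,\dots,x_J)$ has a bounded density that is bounded away from zero on some open set. Thus predictions are evaluated on freely varying budget sets. Define

$$R_n=\inf_{\hat h}\ \sup\ E\int[\hat h(B)-\bar h_\mu(B)]^2\,Q(dB).$$

The infimum is over all estimators. The supremum is over distributions of preferences and errors that satisfy Assumptions 1 and 3.

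**Theorem 4.2.** *Suppose that Assumptions 1–3 are satisfied, and let $K_n$ be the smallest positive integer with $K_n^{2s+2}D(K_n)\ge n$. Then*

$$C^{-1}K_n^{-2s}\le R_n\le CK_n^{-2s}.$$

*When $K_n>1$, the estimator of Section 3 with $K=K_n-1$ attains the upper bound.*

This result holds for all tax rates, and $K_n$ can be computed from the tax tables. Its order is governed mainly by the rank.

**Corollary 4.3.** *Under Assumptions 1–3, for $n\ge2$, $R_n$ is bounded below by a positive constant times the following quantities.*

| Rank | Lower bound, for all tax rates | Attained, for almost every $\alpha$ |
|---|---|---|
| $r=1$ | $1$ | always |
| $r=2$ | $n^{-2s/(2s+4)}$ | up to a power of $\log n$ |
| $r=3$ | $(\log n/n)^{2s/(2s+3)}$ | up to a power of $\log n$ |
| $r\ge4$ | $n^{-2s/(2s+3)}$ | up to a constant |

*The last lower bound also holds when the observed frontiers are drawn from $Q$ itself.*

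If the tax rates are drawn from a joint density, then with probability one the kink sizes form a basis, and $\alpha$ has a density. So for almost all tax rates, four kinks in total give a rate that free variation could not improve. They may belong to one schedule or be spread over several. With only two kinks, no estimator beats the four-dimensional rate $n^{-s/(s+2)}$, although $\mu$ has three arguments.

### 4.2. Limits on the support condition

Two features of Assumption 2 might seem avoidable: the third variable and the low wages. Below, a quantity is *not identified* if two models satisfying Assumptions 1 and 3 give it different values and give the data the same distribution.

**Theorem 4.4.** *Drop Assumption 2, and let $X$ have compact support.*

*(i) If that support has empty interior, as when $W$, $Y$ or $Z$ is constant, then $\inf_nR_n>0$ for any finite collection of schedules.*

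*(ii) Suppose that $Z=0$. Call the numbers $\rho_jz_j$ and $\rho_{j+1}z_j$ the products of a schedule. Suppose that the $j$th kink of a reform $N^*$ lies in $(0,1)$ with positive probability, and that $\rho_j^*z_j^*$ differs from the other products of $N^*$ and from all observed products. Then mean hours of the sampled population under $N^*$ are not identified.*

*(iii) Suppose that one schedule is observed and*

$$\underline W>\frac{z_{J-1}-z_1}{1-\rho_2/\rho_1}.$$

*Let $I\subset(\log(\rho_J\underline W),\infty)$ be an open interval of length greater than $\log(\rho_1/\rho_J)$. There is a two segment frontier, with both log slopes in $I$, on which mean hours are not identified by any compactly supported distribution of $X$ with $W\ge\underline W$.*

Part (ii) shows that the failure in (i) affects ordinary reforms applied to the people in the sample. Part (iii) holds whatever the rank, and however wide the ranges of $Y$, $Z$ and high wages. Its threshold differs from that of Assumption 2, and we do not settle the cases in between.

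## 5. Tax reform

In applications the object of interest is usually an average. Let $N^*$ be a new schedule with kink sizes $b_j$, and let $B^*_X$ be the frontier it gives to a person with characteristics $X$. Let $\omega$ be a known bounded density with bounded support, on which $B^*_X$ is a target. Consider

$$\theta=\int\bar h_\mu(B^*_X)\,\omega(X)\,dX.$$

Theorem 4.6 of Blomquist and Newey (1999) obtains root-$n$ consistency for such functionals by assuming a square integrable representer. That a condition of this kind is needed for regular estimation is a general principle (van der Vaart, 1991). Here we can say exactly when it holds.

Let $\omega_j(\ell,c,x)$ be the density, under $\omega$, of the location and left log slope of the $j$th kink of the reform. For $0<\ell<1$ put

$$\nu_k(\ell,c)=\sum_j[1-e_k(-b_j)]\int\omega_j(\ell,c,x)e_k(x)\,dx,\qquad V_n=\sum_{k=1}^n\frac{\|\nu_k\|^2}{\delta_k^2},$$

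with $0/0=0$. Let $R^\theta_n$ be the minimax mean square error for $\theta$. We call $\theta$ *root-$n$ estimable* if $nR_n^\theta$ is bounded.

**Theorem 5.1.** *If Assumptions 1–3 are satisfied, then $R_n^\theta\le C(1+V_n)/n$. If $V_\infty=\infty$, then $nR_n^\theta\to\infty$. Hence $\theta$ is root-$n$ estimable if and only if $V_\infty<\infty$.*

The criterion becomes explicit for a natural population, people with wages below a cutoff.

**Corollary 5.2.** *Suppose that Assumptions 1–3 are satisfied and $\omega(X)=\omega_0(X)1\{W\le\bar W\}$, with $\omega_0$ infinitely differentiable and compactly supported.*

*(i) If $r\ge3$, then for almost every $\alpha$, $\theta$ is root-$n$ estimable for every reform.*

*(ii) Let $r\le2$, and let the reform have one kink, of size $b$. Suppose that $\omega_0$ is positive at some $X$ with $W=\bar W$ for which that kink lies in $(0,1)$. Then $\theta$ is root-$n$ estimable if and only if $b\in\Lambda$.*

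*(iii) If $\omega=\omega_0$, $r\ge2$, and the observed tax rates are rational numbers, then $\theta$ is root-$n$ estimable for every reform.*

For example, suppose that the observed rates are 0, 25 and 50 percent. In case (ii), a reform with rates of 10 and 20 percent is root-$n$ estimable, because $0.9/0.8=3^2/2^3$. A reform with rates of 10 and 30 percent is identified but not root-$n$ estimable, because $0.9/0.7$ involves the prime 7. By (iii), smoothing the wage cutoff restores the root-$n$ rate for both.

The loss in (ii) can be small. When $r=2$ it is at most a power of $\log n$ for almost every $\alpha$.

## 6. Conclusion

Free variation in every segment is much more than budget set regression requires. With convex budget sets and wide variation in three individual characteristics, one tax schedule can suffice, and its rates determine the best attainable order of precision. With two characteristics, pooling finitely many schedules does not identify general reforms. Predictions for such reforms then rest on restrictions on heterogeneity or functional form.

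Our constants depend on the schedules and may be large, so the results do not describe precision at the sample sizes of household surveys. Nonconvex budget sets are not covered.

## Appendix A. Two auxiliary results

Write $\|\mu\|_P^2=E[\bar h_\mu(B_i)^2]$. Since $s\ge4$, the $H^s$ norm dominates the $C^2$ norm.

**Lemma A.1.** *Under Assumptions 1–3 there is an event, determined by $(t_i,X_i)_{i\le n}$ and of probability at least $1-C/n$, on which the following holds. For every linear functional $F$ on $\mathcal H$ with $|F(\cdot)|^2\le v\|\cdot\|_P^2$,*

$$E\big[|F(\hat\mu-\mu)|^2\mid (t_i,X_i)_{i\le n}\big]\le Cv/n.$$

**Proof:** Let $f\in\mathcal H$. For a given schedule, clip the kink locations $\ell_j=(z_j-Z)/W$ to $[0,1]$, and put $\ell_0=0$, $\ell_J=1$ and $x_j=\log(\rho_jW)$. Then

$$\bar h_f(B)=\sum_{j=1}^J[f(\ell_j,B(\ell_j),x_j)-f(\ell_{j-1},B(\ell_{j-1}),x_j)],$$

which is Lipschitz in $X$ with constant $C\|f\|_s$. Averaging over the part of the support within distance $n^{-1/5}$ of a point gives

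$$\sup\bar h_f^2\le Cn^{-2/5}\big(n\|f\|_P^2+\|f\|_s^2\big),$$

where the supremum is over observable frontiers.

Let $\mathcal V$ be the orthogonal complement in $\mathcal H$ of the functions that vanish on a grid of mesh $1/n$. Its dimension is at most $Cn^3$. Give $\mathcal V$ the squared norm $n\|f\|_P^2+\|f\|_s^2$. The quadratic forms $\bar h_f(B_i)^2+\|f\|_s^2/n$ are then independent and nonnegative, have norm at most $R=Cn^{-2/5}$, and have expectations that sum to the identity. The matrix Chernoff bound (Tropp, 2012) states that such a sum has smallest eigenvalue below $1/2$ with probability at most $\dim(\mathcal V)e^{-1/(8R)}$. This is at most $C/n$.

The component $f_2$ of $f$ that is orthogonal to $\mathcal V$ in $\mathcal H$ vanishes on the grid, so $|\bar h_{f_2}|\le C\|f\|_s/n$. Outside the exceptional event it follows that, for all $f\in\mathcal H$,

$$n\|f\|_P^2\le C\Big[\sum_i\bar h_f(B_i)^2+\|f\|_s^2\Big]=C\langle f,\mathcal Af\rangle_s.$$

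Here $\mathcal A=\mathrm{Id}+\sum_ig_i\otimes g_i$, and $g_i$ represents $f\mapsto\bar h_f(B_i)$. Taking $F$ real without loss of generality, and identifying it with its representer, we get $\langle F,\mathcal A^{-1}F\rangle_s\le Cv/n$.

With $u_i=h_i-\bar h_\mu(B_i)$ we have $\hat\mu-\mu=\mathcal A^{-1}(\sum_ig_iu_i-\mu)$. The conditional variance of $F(\hat\mu)$ is at most $\langle F,\mathcal A^{-1}(\mathcal A-\mathrm{Id})\mathcal A^{-1}F\rangle_s\le\langle F,\mathcal A^{-1}F\rangle_s$. By Cauchy–Schwarz its squared bias is at most $M^2\langle F,\mathcal A^{-1}F\rangle_s$. *Q.E.D.*

The next result keeps the lower bounds within utility maximization. Indexing people by demand quantiles is the device of Hausman and Newey (2016). Let $G$ be the logistic c.d.f. and $\mu_0(\ell,c,x)=\int_0^\ell G(x-u)\,du$. The requirement on $M$ in Assumption 3 is $M>\|\mu_0\|_s$.

**Lemma A.2.** *Let $X$ have compact support, and fix a compact set in $[0,1]\times\mathbb R^2$. Let $\psi$ be smooth, supported in that set, zero at $\ell=0$, and sufficiently small in $H^s([0,1]\times\mathbb R^2)$. Then $\mu_0+\psi$ arises from a model satisfying Assumptions 1 and 3 in which $h_i$ is conditionally Bernoulli, with mean $\bar h_{\mu_0+\psi}(B_i)\in[1/C,1-1/C]$.*

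**Proof:** Let $\partial=\partial_\ell+e^x\partial_c$ and $S=G(x-\ell)+\partial\psi$. Since $G'$ is bounded away from zero on compact sets, small $\psi$ gives $S_x>0$ and $\partial S<0$ everywhere. Also $S$ increases from 0 to 1 in $x$.

For $\tau\in(0,1)$ define $x_\tau(\ell,c)$ by $S(\ell,c,x_\tau)=\tau$. This function is continuously differentiable. It is bounded, because either $(\ell,c,x_\tau)$ lies in the compact set or $x_\tau=\ell+G^{-1}(\tau)$. Hence $dc/d\ell=\exp x_\tau(\ell,c)$ has exactly one solution on $[0,1]$ through each point. Along a solution $dx_\tau/d\ell=-\partial S/S_x>0$, so the solutions are strictly convex.

Let $U_\tau(\ell,c)$ be the value at zero of the solution through $(\ell,c)$. It is continuous and strictly increasing in $c$. It is strictly quasi-concave because its upper contour sets are epigraphs of strictly convex functions. For $\ell<1$, person $\tau$ has $h^*(\ell,c,x)>\ell$ exactly when $x>x_\tau(\ell,c)$, that is, when $\tau<S(\ell,c,x)$. A uniform $\tau$ therefore generates $S$, and (2.1) gives $\mu=\mu_0+\psi$.

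Let $h_i$ equal one with probability equal to desired hours, and zero otherwise. Assumption 1 holds. Assumption 3 and the bounds on the mean hold for small $\psi$. *Q.E.D.*

Below, perturbations are multiplied by a fixed smooth, compactly supported function of $(c,x)$ that equals one on $\Omega$ and on all frontiers under consideration. This changes none of their means.

We also use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\psi=\sum_m\beta_m\psi_m$ in Lemma A.2. Give the $\beta_m$ independent priors with densities $\tau_m^{-1}\cos^2(\pi\beta_m/2\tau_m)$ on $[-\tau_m,\tau_m]$. For any vector $\gamma$, every estimator of $\gamma'\beta$ has Bayes mean square error at least

$$\gamma'[\mathcal I+\operatorname{diag}(\pi^2/\tau_m^2)]^{-1}\gamma, \tag{A.1}$$

where $\mathcal I$ is the prior mean of the Fisher information. For the Bernoulli model, $u'\mathcal Iu\le Cn\|\sum_mu_m\psi_m\|_P^2$.

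## Appendix B. Proofs of Theorems

Write $\Delta_b\mu(\ell,c,x)=\mu(\ell,c,x)-\mu(\ell,c,x-b)$. For a given schedule let

$$\kappa_j(X)=\big((z_j-Z)/W,\ Y+N(z_j),\ \log(\rho_jW)\big).$$

This is a diffeomorphism of $\mathbb R^3$. With $\ell_j$ its first coordinate, the kink terms in (2.2) sum to

$$\Gamma_\mu(X)=\sum_{j=1}^{J-1}1\{0<\ell_j<1\}\,\Delta_{a_j}\mu(\kappa_j(X)). \tag{B.1}$$

**Proof of Lemma 4.1:** Let $|\mu|_L^2$ be the integral of $\bar h_\mu^2$ over $X\in[\log\underline W,L]\times[-L,L]^2$, summed over schedules. Call a function that depends linearly on $\mu$ *controlled* on a set if its $L^2$ norm on each bounded measurable subset is at most $C|\mu|_L$, for some $C$ and $L$ that do not depend on $\mu$. Control is preserved by finite sums, finite unions of sets, and changes of variable by diffeomorphisms. When only $x$ is restricted below, $\ell$ ranges over $(0,1)$ and $c$ over $\mathbb R$.

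*Step 1: the last segment.* Fix a schedule. For $Z\in[z_{J-1},z_{J-1}+1]$ the frontier is linear, and

$$\bar h_\mu=\mu(1,Y+N(Z+W),\log(\rho_JW)).$$

For fixed $Z$, the map from $(\log W,Y)$ to the last two arguments is a bijection that preserves area. So $\mu(1,\cdot,\cdot)$ is controlled on $x\ge\log(\rho_J\underline W)$.

For general $X$ the first term of (2.2) is at most $\sum_j|\mu(1,Y+N(Z+W),\log(\rho_jW))|$ in absolute value. By the same change of variables it is controlled on $W\ge\underline W$. Hence so is $\Gamma_\mu$.

*Step 2: low wages.* Let $A=\log(\bar\rho/\underline\rho)$ and $I=[x_-,x_-+2A]$. If $\log(\rho_jW)\in I$, then $\underline W\le W\le\underline We^{3A}\le g$. Adjacent kinks are then at least one unit apart, so (B.1) has at most one term. Thus $\Delta_a\mu$ is controlled on $x\in I$ for every observed kink size $a$.

Now fix $b\in\Lambda$, and write $-b$ as a finite sum of steps, each plus or minus an observed kink size. If $x$ and $x-b$ lie in $I$, order the steps as follows. While steps of both signs remain, move up from the lower half of $I$ and down from the upper half. After that the path is monotone and ends at $x-b$. Each step has length at most $A$, so the path stays in $I$.

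Therefore $|\Delta_b\mu(\ell,c,x)|$ is bounded by a fixed finite sum of terms of the form $1\{x+\sigma\in I\}|\Delta_a\mu(\ell,c,x+\sigma)|$. This proves the following statement for $\xi=x_-+2A$:

$$\mathrm P(\xi):\quad\text{for every }b\in\Lambda,\ \Delta_b\mu\text{ is controlled on }\{x:\ x,\ x-b\in[x_-,\xi]\}.$$

*Step 3: higher wages.* Suppose that $\mathrm P(\xi)$ holds with $\xi\ge x_-+2A$. Let $a$ be the size of the first kink of the first schedule. Consider $X$ with $\kappa_1(X)=(\ell,c,x)$, $0<\ell<1$ and $x\in[\xi,\xi+a]$. Then $W\ge\underline W$, and both log slopes at every later kink lie in $[x-A,x-a]\subset[x_-,\xi]$. All terms of (B.1) but the first are controlled by $\mathrm P(\xi)$, and the sum is controlled by Step 1. So $\Delta_a\mu$ is controlled on $x\in[\xi,\xi+a]$.

If $x$ and $x-b$ lie in $[x_-,\xi+a]$, lower by $a$ each of the two points that exceeds $\xi$. Each move changes the value of $\mu$ by a term just shown to be controlled. What remains is a difference over a step $b$, $b+a$ or $b-a$, with both ends in $[x_-,\xi]$. Hence $\mathrm P(\xi+a)$ holds, and by induction $\mathrm P(\xi)$ holds for all $\xi$.

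*Step 4: the periodic part.* We have $q=\sum_j\chi(x+j\lambda_1)\Delta_{-j\lambda_1}\mu$, a locally finite sum, so $q$ is controlled on $x\ge x_-$. Then $\Delta_{\lambda_i}p=\Delta_{\lambda_i}\mu-\Delta_{\lambda_i}q$ is controlled on $x\ge x_-+\lambda_i$. By Parseval's identity its squared norm over one period is

$$4\lambda_1\sum_k\sin^2(\pi k\lambda_i/\lambda_1)\|p_k\|^2.$$

Summing over $i$ and using Step 1 bounds the left side of (4.1) by $C|\mu|_{L_1}^2$ for some $L_1$. This $L_1$ is the constant in Assumption 2. The lower bound on the density then gives (4.1).

For (4.2), note that $\psi$ vanishes at $\ell=1$. Each kink size $a$ is an integer combination of the $\lambda_i$, so $|1-e_k(-a)|\le C\delta_k$. Each $\kappa_j(X)$ has a bounded density with bounded support. Apply Parseval's identity to each term of (B.1), over finitely many whole periods. *Q.E.D.*

**Proof of Theorem 4.2:** *Upper bound.* Since $R_n\le1$, we may suppose that $K=K_n-1\ge1$. Then $K^2D(K)/n<K^{-2s}$, and $D(K)\ge4K$.

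Under $Q$, each of $(\ell_j,c_j,x_j)$, $(\ell_j,c_j,x_{j+1})$ and $(B(1),x_J)$ has a bounded density. This is because $c_j$ and $B(1)$ equal $c_1$ plus a function of the other coordinates. So the loss is at most a constant times

$$\|\Pi_{\lceil K^{3/2}\rceil}\hat\mu(1,\cdot,\cdot)-\mu(1,\cdot,\cdot)\|^2+\|\Pi_K\hat q-q\|^2+\sum_{0<|k|\le K}\|\Pi_K\hat p_k-p_k\|^2+\sum_{|k|>K}\|p_k\|^2.$$

The functions $p$ and $q$ have $H^s$ norms at most $CM$. Hence $\sum_k\|p_k\|_{H^s}^2$ and $\sum_k|k|^{2s}\|p_k\|^2$ are bounded. The trace $\mu(1,\cdot,\cdot)$ is bounded in $H^{s-1}$. Use the standard inequality $\|f-\Pi_Kf\|\le CK^{-m}\|f\|_{H^m}$ for $m\le s$. It shows that the display, with $\mu$ in place of $\hat\mu$, is at most $C(K^{-3(s-1)}+K^{-2s})\le CK^{-2s}$.

For the estimation error, expand the projections in orthonormal bases. Each coefficient is a linear functional of $\mu$. By (4.1), Lemma A.1 applies with $v=C$ to the $O(K^3)$ coefficients in the first two terms. It applies with $v=C\delta_k^{-2}$ to the $O(K^2)$ coefficients of $p_k$. On the exceptional event the loss is at most one. The risk is therefore at most

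$$C\Big[K^{-2s}+\frac{1+K^3+K^2D(K)}n\Big]\le CK_n^{-2s}.$$

*Lower bound.* Choose a closed box, with nonempty interior, inside the open set where the density of $Q$ is bounded away from zero. Its ranges for $\ell_1,\ell_2,\dots$ are disjoint, and so are its ranges for $x_1$ and $x_2$. If $\psi$ is supported in its rectangle for $(\ell_1,c_1)$, then on this box

$$\bar h_\psi(B)=\psi(\ell_1,c_1,x_1)-\psi(\ell_1,c_1,x_2). \tag{B.2}$$

Let $K=K_n$. Rescale a smooth bump to get $K^2$ functions $\phi_m(\ell,c)$ of unit $L^2$ norm, with disjoint supports in that rectangle. Put

$$\psi=\sum_m\sum_{k=1}^K\phi_m(\ell,c)\,[\beta_{mk}\operatorname{Re}e_k(x)+\beta'_{mk}\operatorname{Im}e_k(x)].$$

By disjointness and orthogonality, its squared $H^s$ norm is at most $CK^{2s}|\beta|^2$. For $r\ge2$, use the prior of (A.1) with half-widths $\tau_k$ given by

$$\tau_k^2=\eta\,K^{-2s-2}\delta_k^{-2}/D(K).$$

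Then $K^2\sum_k\tau_k^2=\eta K^{-2s}$. For a small fixed $\eta>0$, Lemma A.2 applies throughout the support of the prior.

The definition of $K_n$ gives $n\delta_k^2\le\eta/\tau_k^2$. By (4.2), the matrix in brackets in (A.1) is at most $C\operatorname{diag}(\tau_k^{-2})$. By (B.2), the Bayes risk at a frontier in the box is at least

$$C^{-1}\sum_m\sum_{k=1}^K\tau_k^2\,\phi_m(\ell_1,c_1)^2\sin^2(\pi k(x_1-x_2)/\lambda_1).$$

The integral of the last factor over $(x_1,x_2)$ is positive for each $k$ and has a positive limit, so it is bounded away from zero. Integrating over the box gives $R_n\ge K^2\sum_k\tau_k^2/C\ge K^{-2s}/C$.

If $r=1$, then $K=1$ and $\mathcal I=0$. The same argument applies with $\tau_1^2=\eta$. *Q.E.D.*

**Proof of Corollary 4.3:** The case $r=1$ is immediate. Otherwise let $d=r-1$, and let $\delta_{(1)}\le\dots\le\delta_{(K)}$ be the ordered values of $\delta_1,\dots,\delta_K$.

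Cut the torus $\mathbb R^d/\mathbb Z^d$ into $m^d$ equal cubes, with $m=\lfloor((K+1)/(i+1))^{1/d}\rfloor$. One cube holds at least $i+1$ of the points $0,\alpha,\dots,K\alpha$. Subtracting the one with the smallest index gives $\delta_{(i)}\le1/m\le C(i/K)^{1/d}$. So $CD(K)$ is at least $K^2$, $K\log(K+1)$ or $K$, according as $d=1$, $d=2$ or $d\ge3$. Theorem 4.2 gives the lower bounds.

The same points are at least $\delta_{(1)}$ apart, so comparing volumes gives $\delta_{(i)}\ge\delta_{(1)}i^{1/d}/3$. If $\alpha$ is uniform on the torus, then so is $k\alpha$. The Borel–Cantelli lemma therefore gives $\delta_{(1)}\ge[K\log^2(K+1)]^{-1/d}/C$ for almost every $\alpha$. Hence

$$D(K)\le CK^2\log^4(K+1)\quad(d=1),\qquad D(K)\le CK\log^3(K+1)\quad(d=2).$$

For $d\ge3$ we use the theorem of Schmidt (1964). For almost every $\alpha$, the number of $k\le K$ with $k\alpha$ in a box modulo one differs from $K$ times its volume by $O(\log^{d+2}K)$, uniformly over boxes. So the terms of $D(K)$ with $\delta_k\ge K^{-1/4}$ sum to at most

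$$C\sum_{j\ge0:\ 2^j\le K^{1/4}}4^j\,(K2^{-jd}+K^{1/2})\le CK.$$

For uniform $\alpha$, the other terms have an expected sum of at most $CK^{1-(d-2)/4}$. By Markov's inequality and Borel–Cantelli, their sum is almost surely at most $K$ for all large powers of two $K$. Since $D$ is increasing, $D(K)\le CK$ for almost every $\alpha$. Theorem 4.2 gives the upper bounds.

If the frontiers are drawn from $Q$, then (4.2) holds with every $\delta_k$ replaced by one. The lower bound argument for Theorem 4.2 then applies with $D(K)=K$. *Q.E.D.*

**Proof of Theorem 4.4:** In each case we find a smooth $\psi$, vanishing at $\ell=0$ and $\ell=1$, that has $\bar h_\psi=0$ on all observable frontiers but changes the quantity in question. By Lemma A.2, $\mu_0$ and $\mu_0+\eta\psi$ then give the same distribution of the data for small $\eta$.

(i) The points $\kappa_j(X)$ and $\kappa_j(X)-(0,0,a_j)$, over all schedules, kinks and $X$ in the support, form a finite union of compact nowhere dense sets. Take a bump $\psi$ that avoids them and is supported in the range of $(\ell_1,c_1,x_1)$ used for (B.2). Then $\int\bar h_\psi^2\,dQ>0$, and $R_n\ge\eta^2\int\bar h_\psi^2\,dQ/4$.

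(ii) When $Z=0$, the values of $\ell e^x$ on the two sides of a kink are $\rho_jz_j$ and $\rho_{j+1}z_j$. Take $\psi=\ell(1-\ell)\phi(\ell e^x)$, where $\phi$ is smooth, equals one at $\rho_j^*z_j^*$, and vanishes at all the other products. Under the reform $\bar h_\psi=\ell_j^*(1-\ell_j^*)1\{0<\ell_j^*<1\}$, which has positive mean.

(iii) Put $x_0=\log(\rho_1\underline W)$, $A=\log(\rho_1/\rho_J)$ and

$$\gamma=\frac{z_{J-1}-z_1}{\underline W(1-e^{-a_1})}<1.$$

For functions on $\mathbb R^3$, define the operator $\mathcal T$ by

$$\sum_j\Delta_{a_j}\psi(\kappa_j(X))=(\psi-\mathcal T\psi)(\kappa_1(X)).$$

Then $\mathcal T\psi(\ell,c,x)$ is a signed sum of values of $\psi$ at points $(\ell',c',x')$ with

$$x'\le x-a_1,\qquad 0\le\ell'-\ell\le\rho_1(z_{J-1}-z_1)e^{-x}.$$

Let $\psi_0\ne0$ be smooth and compactly supported in $(\gamma,1)\times\mathbb R\times(x_0-a_1,x_0)$. By induction, $\mathcal T^m\psi_0$ vanishes unless $x>x_0+(m-1)a_1$ and

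$$1>\ell>\gamma-\frac{z_{J-1}-z_1}{\underline W}\sum_{i=0}^{m-1}e^{-ia_1}\ge0.$$

So $\psi=\sum_{m\ge0}\mathcal T^m\psi_0$ is a locally finite sum. It is smooth, vanishes unless $0<\ell<1$, and equals $\psi_0$ for $x\le x_0$. Also $\psi-\mathcal T\psi=\psi_0$, which is zero for $x\ge x_0$. Hence $\bar h_\psi=0$ whenever $W\ge\underline W$.

It remains to show that $\psi$ depends on $x$ within $I=(\xi_0,\xi_1)$. Suppose not. Let $\xi$ be the infimum of the $\xi'$ such that, for all $(\ell,c)$, $\psi$ is constant in $x$ on $(\xi',\xi_1)$.

If $\xi>x_0-A$, choose $W>\underline W$ with $\log(\rho_JW)$ slightly below $\xi$. All the other log slopes then lie in $(\xi,\xi_1)$. Every term of (B.1) but the last is zero, so the last is zero too, for all $Y$ and $Z$. This extends the interval of constancy below $\xi$, a contradiction.

Thus $\xi\le x_0-A\le x_0-a_1$, while $\xi_1>x_0$. Then $\psi_0$ is constant in $x$ on $(x_0-a_1,x_0)$, which is false. So $\psi(\ell,c,x)\neq\psi(\ell,c,x')$ for some $(\ell,c)$ and some $x>x'$ in $I$. The frontier with a kink at $(\ell,c)$ and these log slopes has $\bar h_\psi\ne0$. *Q.E.D.*

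**Proof of Theorem 5.1:** Substituting $\mu=p+q$ in the kink terms of (2.2) gives

$$\theta(\mu)=\theta_1(\mu)+\sum_{k\ne0}\int p_k\nu_k\,d\ell\,dc,$$

where $\theta_1$ integrates $\mu(1,\cdot,\cdot)$ and $q$ against bounded functions. Let $F$ be this functional with the sum restricted to $|k|\le n$, and suppose that $V_n<\infty$. By (4.1) and Cauchy–Schwarz, $|F(\mu)|^2\le C(1+V_n)\|\mu\|_P^2$. The norms $\|\nu_k\|$ are bounded, so $|\theta(\mu)-F(\mu)|^2\le Cn^{1-2s}$ under Assumption 3. Lemma A.1 gives the upper bound for $F(\hat\mu)$ truncated to $[0,1]$.

Now suppose that $V_\infty=\infty$. For $\psi$ as in (4.2), $\theta(\psi)=\operatorname{Re}\sum_k\int\phi_k\nu_k$. If $r\ge2$, take $K$ with $V_K>0$, and let $\phi_k$ approximate the complex conjugate of $\nu_k/(\delta_k^2V_K)$ in $L^2$. For a close enough approximation, $\theta(\psi)\ge1/2$ and $\|\psi\|_P^2\le C/V_K$.

Apply (A.1) to $\mu_0+\beta\psi$, with a half-width $\tau$ that depends on $\psi$ but not on $n$. This gives

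$$R_n^\theta\ge\frac{1/4}{Cn/V_K+\pi^2/\tau^2}.$$

So $\liminf_n nR_n^\theta\ge V_K/C$ for all large $K$, and the conclusion follows. If $r=1$, some $\nu_k$ is nonzero. There is then a $\psi$ with $\theta(\psi)\ne0$ and $\|\psi\|_P=0$, so $\theta$ is not identified and $R_n^\theta$ is bounded away from zero. *Q.E.D.*

**Proof of Corollary 5.2:** Each $\omega_j$ equals $f_j(\ell,c,x)1\{x\le\bar x_j\}$, where $f_j$ is smooth and compactly supported and $\bar x_j=\log(\rho_j^*\bar W)$. Integrating by parts twice gives, uniformly in $(\ell,c)$,

$$\int\omega_je_k\,dx=\frac{\lambda_1}{2\pi\mathrm ik}f_j(\ell,c,\bar x_j)e_k(\bar x_j)+O(k^{-2}). \tag{B.3}$$

Hence $\|\nu_k\|\le C/k$, and $V_n\le C\sum_{j\ge0:\,2^j\le2n}4^{-j}D(2^j)$. The bounds on $D$ in the proof of Corollary 4.3 now give (i). They also give $V_n\le C\log^5(n+1)$ for $r=2$ and almost every $\alpha$.

In (ii), $f_1(\cdot,\cdot,\bar x_1)$ is not identically zero on $0<\ell<1$. Let $\beta=b/\lambda_1$. By (B.3), for large $k$ the norm $\|\nu_k\|$ lies between two positive multiples of $|\sin\pi k\beta|/k$. If $r=1$, it follows that all $\nu_k$ vanish exactly when $\beta$ is an integer. If $r=2$, then $V_\infty<\infty$ exactly when

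$$\sum_{k\ge1}\frac{\sin^2\pi k\beta}{k^2\sin^2\pi k\alpha}<\infty.$$

Petersen (1973) shows that, for irrational $\alpha$, this series converges if and only if $\beta\in\mathbb Z+\alpha\mathbb Z$. That is the condition $b\in\Lambda$.

In (iii), $\|\nu_k\|$ decreases faster than any power of $k$. The numbers $e^{\lambda_1}$ and $e^{\lambda_2}$ are multiplicatively independent rationals. By Baker (1975, Theorem 3.1), $|k\lambda_2-m\lambda_1|\ge\max\{2,|k|,|m|\}^{-C}$ for integers $k$ and $m$ not both zero. So $\delta_k^{-1}$ grows at most polynomially, and $V_\infty<\infty$. *Q.E.D.*
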